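# Worst-case type I error of graph-based multi-sample tests with equal sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Chen compare $K$ samples through the within-sample and between-sample edges of a similarity graph. They justify chi-square cutoffs under conditions that limit hubs. We determine what can be guaranteed without such conditions, for samples of a common size $n$, letting first $n$ and then $K$ tend to infinity. At any fixed nominal level below $0.3$, the largest type I error of their all-edge statistic, over graphs with an invertible covariance matrix, is $1-K^{-1/6+o(1)}$. The lower bound also applies to their recommended Bonferroni test. We then give a cutoff that is asymptotically valid on all these graphs. Its excess over the null mean has the optimal order $K^{3/2}$, and at level $0.05$ its constant is within $5\%$ of the best possible. The matching example is the $k$-MST of multivariate $t$ data, with $k$ of order $\sqrt K$ and the dimension tending to infinity first.

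## 1 Introduction

Suppose that $K\ge3$ independent samples of sizes $n_1,\dots,n_K$ come from $F_1,\dots,F_K$, and consider
$$H_0:F_1=\dots=F_K .$$
Graph-based tests, which go back to [7], join similar observations of the pooled sample and count the edges of each type. Song and Chen [13] proposed quadratic statistics in these counts and derived their chi-square limits, so that no resampling is needed. Their theorem requires a sparse graph without large hubs. There are practical reasons to ask how far this requirement can be relaxed.

- High-dimensional data produce hubs, that is, observations that are near neighbors of many others [12].
- For object data, the dissimilarity is chosen by the user and need not constrain the degrees at all.
- With many samples, a statistic combines about $K^2/2$ counts, and a single hub affects about $K$ of them.

Earlier work gives conditions under which limiting approximations hold. For two samples, Zhu and Chen [14] substantially weakened the conditions of [4], and Athreya et al. [1] obtained moment criteria for normal limits. Huang and Sen [9] proved a normal limit for a multi-sample statistic under a degree bound. Bhattacharya, Diaconis and Mukherjee [3] showed that, with many independent uniform labels, the total within-sample count has its usual Poisson or normal limit whatever the shape of the graph. One might therefore hope that many samples also protect the chi-square tests.

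We show that they do not. Although the all-edge statistic has exactly the chi-square mean, its test can reject a true null with probability $1-K^{-1/6+o(1)}$, and no graph gives a worse exponent. We also find the order of the smallest cutoff that needs no condition on hubs. We know of no earlier worst-case bounds for these statistics.

## 2 Test statistics on an arbitrary graph

Let $G$ be a simple graph on the $N=\sum_i n_i$ observations, with adjacency matrix $A$, degrees $|G_u|$ and $|G|$ edges. Unless stated otherwise, $\mathsf P$ and $\mathsf E$ refer to the permutation null. Let $R_{ij}$ count the edges between samples $i$ and $j$.

The statistics $S^W$, $S^B$ and $S^A$ of [13] are the Mahalanobis forms of, respectively, the $R_{ii}$, the $R_{ij}$ with $i<j$, and all counts except $R_{(K-1)K}$. Their covariance matrices are $\Sigma_W,\Sigma_B,\Sigma_A$. They are referred to chi-square laws with $K$, $K(K-1)/2$ and
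$$\nu=K(K+1)/2-1$$
degrees of freedom. The test $SS$ reports twice the smaller of the $p$-values of $S^W$ and $S^B$.

We call $G$ *admissible* if $\Sigma_A$ is invertible. This property was checked numerically in [13], and it has a simple description. Write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $z_i$ for the indicator vector of sample $i$. Put $\tilde A_{uu}=0$ and
$$\tilde A_{uv}=A_{uv}-\frac{|G_u|+|G_v|}{N-2}+\frac{2|G|}{(N-1)(N-2)}\qquad(u\ne v).\tag{1}$$
Let $B=\tilde A/\|\tilde A\|$, and let $b$ be the centered degree vector scaled to unit length.

**Theorem 2.1.** *Let all $n_i\ge2$. Then $G$ is admissible if and only if it is not regular and neither it nor its complement is a star on all $N$ nodes. In that case $\Sigma_W$ and $\Sigma_B$ are invertible, $S^A-S^B$ is nonnegative with mean $K-1$, and*
$$S^A=(N-1)\sum_i\frac{(b^Tz_i)^2}{n_i}+\frac{N(N-3)}2\sum_{i,j}\frac{(z_i^TBz_j)^2}{n_i(n_j-\delta_{ij})}.\tag{2}$$

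The proof is in Appendix A. It uses the classical decomposition of a symmetric array [2]. A two-sample counterpart of (2) appears in [5].

## 3 Worst-case asymptotics and valid cutoffs

From now on $n_1=\dots=n_K=n$. For fixed $K$, the *worst-case size* of a test is
$$\limsup_{n\to\infty}\ \max_{G\text{ admissible}}\mathsf P(\text{the test rejects}).$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.** *(a) There is an absolute constant $C$ with the following property. For every large $K$ there are connected admissible graphs with $|G|=O(N)$ such that*
$$\liminf_{n\to\infty}\mathsf P\Big(\text{the nominal $p$-values of $S^A$, $S^B$ and $SS$ are all below }e^{-K^{2/3}}\Big)\ \ge\ 1-C\,\frac{(\log K)^{5/6}}{K^{1/6}}.$$

*(b) Let $0<\alpha<1-\Phi(1/2)\approx0.309$. There is $c_\alpha>0$ such that, for all large $K$, the level-$\alpha$ chi-square test based on $S^A$ has worst-case size at most $1-c_\alpha K^{-1/6}$. The same holds for $S^B$ if $\alpha<1-\Phi(3/2)\approx0.067$.*

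Part (a) is proved in Appendix C and part (b) in Appendix D.

**Remark 3.2.** The graph in (a) has about $K^{1/3}$ hubs, together with the incidence graph of points and parabolas over a finite field. On the rare event that a hub and a parabola lie in the same sample, $S^A$ falls sharply. Since the mean is fixed at $\nu$, the typical value lies above $\nu$.

Such behavior requires a nearly degenerate graph. Appendix D shows that if $\|\tilde A\|\to\infty$, the limiting acceptance probability in (b) is bounded below by a positive constant depending only on $\alpha$. Section 4 shows that a standard model does produce bounded $\|\tilde A\|$.

We next ask how far the cutoff must move. Let $t_K(\alpha)$ be the infimum of all $t$ for which the rejection region $\{S^A>t\}$ has worst-case size at most $\alpha$.

**Theorem 3.3.** *For every $K\ge3$ and $0<\alpha<1$, the test that rejects when*
$$S^A>\nu+\sqrt{2(K^2-1)(K+2)\,\frac{1-\alpha}{\alpha}}\tag{3}$$
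*has worst-case size at most $\alpha$. If $\mu_\alpha=-\log(1-\alpha)<1$, then*
$$\frac{1-\mu_\alpha}{\sqrt{\mu_\alpha}}\le\liminf_{K\to\infty}\frac{t_K(\alpha)-\nu}{\sqrt{2K^3}}\le\limsup_{K\to\infty}\frac{t_K(\alpha)-\nu}{\sqrt{2K^3}}\le\sqrt{\frac{1-\alpha}\alpha}.$$

Appendix B contains the proof.

**Remark 3.4.** The two constants are $4.19$ and $4.36$ at $\alpha=0.05$, and $9.87$ and $9.95$ at $\alpha=0.01$. The chi-square cutoff exceeds $\nu$ by only $O(K)$, so its margin is too small by a factor of order $\sqrt K$. Cutoff (3) does not depend on $n$, so it still detects every alternative under which $S^A\to\infty$ in probability.

## 4 A multivariate $t$ example

Scenario S7 of [13] uses multivariate $t$ data. Under $H_0$ these are $Y_u=r_uZ_u$, where the $Z_u$ are i.i.d. $N_d(0,\Sigma)$ and the $r_u>0$ are i.i.d. continuous scale variables independent of them. We assume that $\Sigma$ has unit diagonal and bounded spectral norm, as it does there.

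The $k$-MST is the union of $k$ successive edge-disjoint Euclidean minimum spanning trees. When the remaining graph is disconnected, we take its minimum spanning forest.

**Theorem 4.1.** *Fix $K\ge3$ and $k\ge2$, and let $d\to\infty$ and then $n\to\infty$. Under $H_0$, the statistic $S^A$ on the $k$-MST converges in distribution to*
$$\Psi_{K,k}=\frac{K\sigma_2}k-k+\frac{K^2(\sigma_2^2-2\sigma_3+\sigma_2)-2K(k-1)^2\sigma_2+k^2(k-1)^2}{2k(k-1)},$$
*where $\sigma_j=\sum_im_i^j$ and $(m_1,\dots,m_K)$ is uniform multinomial with $k$ trials. If $k=\lfloor\sqrt{2\mu K}\rfloor$ with $\mu>0$ fixed, then as $K\to\infty$,*
$$\frac{\Psi_{K,k}-\nu}{\sqrt{2K^3}}\ \Rightarrow\ \frac{\mathrm{Poisson}(\mu)-\mu}{\sqrt\mu}.$$

The proof is also in Appendix B. For $\mu<1$, the type I error of the chi-square test at any fixed level therefore tends to $1-e^{-\mu}$. This can be arbitrarily close to $1-1/e\approx0.63$.

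The effect is already visible for $K=10$ and the 5-MST, values used in [13]. The exact law of $\Psi_{10,5}$ is as follows.

| Nonzero $m_i$ | 1,1,1,1,1 | 2,1,1,1 | 2,2,1 | 3,1,1 | 3,2 | 4,1 | 5 |
|---|---|---|---|---|---|---|---|
| Value | 25 | 48 | 91 | 124 | 207 | 343 | 855 |
| Probability | .3024 | .5040 | .1080 | .0720 | .0090 | .0045 | .0001 |

The $\chi^2_{54}$ cutoffs at levels $0.05$ and $0.01$ are $72.2$ and $81.1$. The limiting type I error is thus $0.1936$ at both levels. This is a statement about the iterated limit, not about the dimension $d=200$ simulated in [13].

## 5 Discussion

Without conditions on the graph, the chi-square calibration of $S^A$, $S^B$ and $SS$ can fail almost completely when there are many samples of equal size. Permutation $p$-values remain valid, and (3) is a conservative alternative that needs no resampling.

Some questions remain. The two bounds in Theorem 3.1 differ by a factor $(\log K)^{5/6}$, and our constants in part (a) are large. For $SS$ we have proved only the lower bound on the size. We do not claim that the graph in part (a) is a $k$-MST; within that class, with $k$ allowed to depend on $K$, our limiting lower bound is $1-1/e$. Unequal sample sizes are covered only by Theorem 2.1.

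## Appendix A. Proof of Theorem 2.1 and reduction to independent labels

Let $\mathcal M$ be the space of symmetric $N\times N$ matrices with zero diagonal. It is the orthogonal sum of three subspaces:

- the matrices that are constant off the diagonal;
- those with off-diagonal entries $x_u+x_v$, where $\sum_ux_u=0$;
- those with zero row sums.

These are inequivalent, absolutely irreducible representations of the symmetric group, of dimensions $1$, $N-1$ and $N(N-3)/2$. Write $M=M_0+M_1+M_2$ accordingly, so that $A_2=\tilde A$. For a uniform permutation $\pi$ of the nodes, Schur orthogonality shows that $\langle A,\pi M\rangle$ has mean $\langle A_0,M_0\rangle$ and variance
$$\frac{\|A_1\|^2\|M_1\|^2}{N-1}+\frac{2\|A_2\|^2\|M_2\|^2}{N(N-3)}.\tag{4}$$
This holds for all $A,M\in\mathcal M$.

The linear combinations of the $R_{ij}$ are the quantities $\langle A,M\rangle$ with $M$ invariant under permutations within samples. Such $M$ form a space whose three components have dimensions $1$, $K-1$ and $K(K-1)/2$. The counts in $S^A$ correspond to a basis of this space modulo constants. Hence $\Sigma_A$ is invertible exactly when $A_1\neq0$ and $A_2\ne0$.

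Now $A_1=0$ means that $G$ is regular, and $A_2=0$ means that $A_{uv}=x_u+x_v$ for some real vector $x$. In the latter case, either $x$ is constant and $G$ is regular, or $x_u>x_v$ for some $u,v$. Then $x_u+x_y=1$ and $x_v+x_y=0$ for all other $y$. These $x_y$ share a value, which must be $0$ or $1/2$, and this gives a star or its complement. Conversely, both of these graphs have $A_2=0$.

A Mahalanobis form is the largest squared standardized linear combination of its coordinates. Let $\Pi$ be the orthogonal projection onto the invariant matrices, which averages over blocks. By (4),
$$S^A=(N-1)\frac{\|\Pi A_1\|^2}{\|A_1\|^2}+\frac{N(N-3)}2\frac{\|\Pi A_2\|^2}{\|A_2\|^2},$$
which is (2). The statistics $S^W$ and $S^B$ maximize over subspaces containing no nonzero constant matrix. So $\Sigma_W,\Sigma_B$ are invertible and $S^B\le S^A$. Finally, the mean of each form is its dimension. ∎

**Independent labels.** Let $c_u$ be independent and uniform on $\{1,\dots,K\}$, and put
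$$a_u=\sqrt K\,(e_{c_u}-K^{-1}\mathbf 1),\qquad \xi_{uv}=a_u^Ta_v=K\,1\{c_u=c_v\}-1 .$$
We say that $u$ and $v$ *collide* if $c_u=c_v$. For any unit vector $b$ and any $B\in\mathcal M$ with $\|B\|=1$, define
$$\Psi(B,b)=\Big\|\sum_ub_ua_u\Big\|^2+\frac12\Big\|\sum_{u,v}B_{uv}a_ua_v^T\Big\|^2 .$$
For any vector $x$ and any $M\in\mathcal M$,
$$\mathsf E\Big\|\sum x_ua_u\Big\|^2=(K-1)\|x\|^2,\qquad \mathsf E\Big\|\sum M_{uv}a_ua_v^T\Big\|^2=K(K-1)\|M\|^2.\tag{5}$$
In particular, $\mathsf E\Psi=\nu$. If $T_{ij}$ is the sum of $M_{uv}$ over $c_u=i$ and $c_v=j$, then
$$\Big\|\sum M_{uv}a_ua_v^T\Big\|^2=K^2\|T\|^2-2K\|T\mathbf 1\|^2+(\mathbf 1^TT\mathbf 1)^2.\tag{6}$$

**Lemma A.1.** *Fix $K$ and take any sequence of admissible graphs with $n\to\infty$. There is a coupling under which $S^A-\Psi(B,b)\to0$ in probability. Suppose also that, for some node sets $H$, the matrix $D\in\mathcal M$ given by*
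$$D_{uv}=A_{uv}-1_H(u)-1_H(v)\qquad(u\ne v)\tag{7}$$
*has a bounded number of nonzero entries. Then $B$ may be replaced by $D/\|D\|$.*

*Proof.* Make the independent labels balanced by changing as few as possible, say $m$. Then $\mathsf Em\le\sqrt{KN}$. Apply one uniform permutation to both labelings. The first remains i.i.d., and the second now has the permutation law.

The two values of $z_i^TBz_j$ differ by $\langle B,\pi M\rangle$ for some $M\in\mathcal M$ with $\|M\|^2\le2mN$. By (4), this difference has mean square at most $4\mathsf Em/(N-3)\to0$. Likewise, the two values of $b^Tz_i$ differ in mean square by at most $\mathsf Em/(N-1)$.

Since $b^T\mathbf 1=0$ and $B\mathbf 1=0$, we have
$$\Psi=K\sum_i(b^Tz_i)^2+\frac{K^2}2\sum_{i,j}(z_i^TBz_j)^2 .$$
The coefficients in (2) converge to these, and $\Psi$ is tight. This proves the first claim.

For the second, $A_2=D_2$, so $D\ne0$ and $\|D\|\ge1$. Formula (1), applied to $D$, gives $\|D_2-D\|=O(N^{-1/2})$. Now use (5). ∎

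In the remaining appendices, probabilities involving $\Psi$ refer to independent labels.

## Appendix B. Proofs of Theorems 3.3 and 4.1

The variables $\xi_{uv}$, indexed by unordered pairs of distinct nodes, are pairwise independent. For distinct $u,v,y$,
$$\mathsf E(\xi_{uv}\mid c_u)=0,\qquad \xi_{uv}^2=(K-2)\xi_{uv}+K-1,\qquad \mathsf E(\xi_{uv}\xi_{uy}\mid c_v,c_y)=\xi_{vy}.$$
Hence the product of the $\xi$'s along a cycle has mean $K-1$.

**Lemma B.1.** *We have*
$$\Psi-\nu=\sum_{u\ne v}\Big\{K(B^2)_{uv}+\Big(\frac K2-1\Big)B_{uv}^2+b_ub_v\Big\}\xi_{uv}+\Theta,\tag{8}$$
*where $\Theta$ is centered, is uncorrelated with each $\xi_{uv}$, and satisfies $\mathsf E\Theta^2\le2(K^2-1)$. Moreover, $\mathsf{Var}\,\Psi\le2(K^2-1)(K+2)$.*

*Proof.* The Gram matrix of the $a_u$ is $\Gamma=(K-1)I+\Xi$, where $\Xi\in\mathcal M$ has entries $\xi_{uv}$. Expand $\Psi=b^T\Gamma b+\frac12\operatorname{tr}(B\Gamma B\Gamma)$, and sort the terms of $\frac12\operatorname{tr}(B\Xi B\Xi)$ by their number of distinct nodes.

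- Two nodes contribute $\frac12\sum_{u\ne v}B_{uv}^2\{(K-2)\xi_{uv}+K-1\}$.
- Three nodes contribute $\sum_{v\ne y}(B^2)_{vy}\xi_{vy}$, plus the term $2(\beta_1+\beta_2+\beta_3)(\xi_{uv}\xi_{uy}-\xi_{vy})$ for each set $\{u,v,y\}$. The $\beta_i$ are the products of two of $B_{uv},B_{uy},B_{vy}$. The last factor is symmetric in $u,v,y$ and has variance $(K-1)(K-2)$.
- Each set of four nodes contributes $2\sum_{i\ne j}\beta_ix_j$. Here $\beta_i$ and $x_i$ are the products of the $B$'s and of the $\xi$'s over its $i$th perfect matching. The covariance matrix of $(x_1,x_2,x_3)$ has diagonal $(K-1)^2$ and off-diagonal $K-1$, so its norm is $K^2-1$.

Let $\Theta$ be the sum of the terms containing $\beta$'s. This gives (8). Each such term has conditional mean zero given any proper subset of its labels. The terms are therefore orthogonal to one another and to the $\xi_{uv}$. Each has variance at most $16(K^2-1)\sum_i\beta_i^2$. Every product $B_eB_f$ over two distinct node pairs occurs once as a $\beta$, and $\sum_eB_e^2=1/2$. So all the $\beta^2$ sum to at most $1/8$, which bounds $\mathsf E\Theta^2$.

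Put $W=B^2$. As $B$ has zero diagonal, $|W_{uv}|\le(W_{uu}+W_{vv})/2-B_{uv}^2$ for $u\ne v$. For $0\le\theta\le1/2$ it follows that
$$\sum_{u\ne v}(W_{uv}+\theta B_{uv}^2)^2\le\|W\|^2-(1-2\theta)\sum_uW_{uu}^2-(2\theta-\theta^2)\sum_{u,v}B_{uv}^4\le1 .$$
Thus the coefficient array in (8) has norm at most $K+1$, and
$$\mathsf{Var}\,\Psi\le2(K-1)(K+1)^2+2(K^2-1)=2(K^2-1)(K+2).\qquad∎$$

*Proof of Theorem 4.1.* For fixed $N$, Chebyshev's inequality gives $\|Y_u-Y_v\|^2/d\to r_u^2+r_v^2$ in probability for $u\ne v$, as in [8]. These limits are almost surely distinct. For such weights, the $j$th forest joins the node with the $j$th smallest $r_u$ to all nodes with larger values.

So, with probability tending to one, the $k$-MST consists of all pairs meeting a set $H$ of $k$ nodes. This graph is admissible for $N\ge k+2$. Its matrix (7) equals $-1$ on pairs inside $H$ and $0$ elsewhere, and $\|b-1_H/\sqrt k\|\to0$. Lemma A.1, (5) and (6), with $T=\operatorname{diag}(m)-mm^T$, give the limit $\Psi_{K,k}$.

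Now let $k=\lfloor\sqrt{2\mu K}\rfloor$. By the classical birthday limit, the number $j$ of colliding pairs in $H$ tends to $\mathrm{Poisson}(\mu)$. A triple collision has probability at most $k^3/K^2\to0$. Without one, $\sigma_2=k+2j$ and $\sigma_3=k+6j$. Hence
$$\Psi_{K,k}=K^2/2+2jK^2/k-Kk+O_P(K),$$
which gives the second limit. ∎

*Proof of Theorem 3.3.* Cantelli's inequality states that $\mathsf P(\Psi\ge\nu+t)\le\mathsf{Var}\,\Psi/(\mathsf{Var}\,\Psi+t^2)$ for $t>0$. Together with Lemmas A.1 and B.1, it proves the validity of (3) and the upper bound.

For the lower bound, take $\mu\in(\mu_\alpha,1)$ and $x<(1-\mu)/\sqrt\mu$. For the graphs in the preceding proof,
$$\liminf_{K\to\infty}\mathsf P\big(\Psi_{K,k}>\nu+x\sqrt{2K^3}\big)\ge1-e^{-\mu}>\alpha .$$
Thus $t_K(\alpha)\ge\nu+x\sqrt{2K^3}$ for large $K$. Let $\mu\downarrow\mu_\alpha$. ∎

## Appendix C. Proof of Theorem 3.1(a)

Let $C_0=36\cdot64^2$. By Bertrand's postulate, there is a prime $q$ with $C_0K\log K\le q^6\le64C_0K\log K$. Reserve three disjoint sets of nodes:

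- a set $H$ of $h=\lfloor q^2/4\rfloor$ hubs;
- a set $U$ indexed by the $q^2$ points of $\mathbb F_q^2$;
- a set $V$ indexed by the $q^3$ polynomials over $\mathbb F_q$ of degree at most two.

Join every hub to every other node of the graph outside $U$. Join $(x,y)\in U$ to $f\in V$ when $f(x)=y$. There are no other edges. For large $N$ this graph is connected and admissible, and it has at most $hN+q^4$ edges.

Each point lies on $q^2$ polynomials, each polynomial contains $q$ points, and two polynomials share at most two points. The matrix $D$ of (7) is $-1$ inside $H$ and between $H$ and $U$. It is $+1$ on incidences and $0$ elsewhere. Hence $s^2:=\|D\|^2\le3q^4$.

Let $\Lambda$ be the sum, over colliding pairs in $V$, of their numbers of common points. Its mean is
$$\lambda=\frac{q^2}K\binom{q^2}2\ge\frac{C_0}3\log K.$$
Consider three events.

1. No node of $H\cup U$ collides with another node of $H\cup U\cup V$. This fails with probability at most $4q^5/K=O(K^{-1/6}\log^{5/6}K)$.
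2. No label occurs four times in $V$. This fails with probability at most $q^{12}/K^3=O(K^{-1}\log^2K)$.
3. $\Lambda\ge(63/64)\lambda$.

For the third event, reveal the labels of $V$ one at a time, stopping when some label has occurred four times. The increment $\Lambda_j$ has a nonrandom conditional mean $\lambda_j$, and it lies in $[0,6]$ up to the stopping time. For $\theta>0$, therefore,
$$\mathsf E(e^{-\theta(\Lambda_j-\lambda_j)}\mid\text{past})\le e^{3\theta^2\lambda_j}.$$
Apply Markov's inequality to the resulting stopped supermartingale, with $\theta=1/384$. The probability that event 2 holds and event 3 fails is at most $\exp\{-\lambda/(12\cdot64^2)\}\le1/K$.

On all three events, the matrix $T$ of (6) for $M=D$ satisfies $\|T\|^2=s^2+4\Lambda$ and
$$\|T\mathbf 1\|^2\le h(h+q^2)^2+q^2(q^2-h)^2+3q^5=\Big(\frac{61}{64}+o(1)\Big)q^6 .$$
Also $2K\Lambda\ge(63/64-o(1))q^6$. For large $K$ we obtain
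$$\Psi(D/s,b)\ge\frac{K^2}2+\frac K{s^2}\big(2K\Lambda-\|T\mathbf 1\|^2\big)\ge\nu+\frac{Kq^2}{100}.$$

By Lemma A.1, $S^A>\nu+Kq^2/150$ outside an event of limiting probability $O(K^{-1/6}\log^{5/6}K)$. Theorem 2.1 and Markov's inequality give
$$\mathsf P(S^A-S^B>Kq^2/300)\le300/q^2.$$
Thus both statistics exceed $\nu+Kq^2/300$ with the probability claimed.

Finally, $\mathsf P(\chi^2_m\ge m+2\sqrt{mx}+2x)\le e^{-x}$ for $x>0$ [11, Lemma 1]. Take $m\le\nu$ and $x=2K^{2/3}$. Then $2\sqrt{mx}+2x=O(K^{4/3})=o(Kq^2)$, so all three $p$-values are at most $2e^{-2K^{2/3}}<e^{-K^{2/3}}$. ∎

## Appendix D. Proof of Theorem 3.1(b)

We need a lower bound on the probability that $\Psi$ does not exceed its mean by much. Feige [6] studied this kind of question for sums of independent nonnegative variables. Here the summands are dependent and their weights have both signs.

Fix $z>1/2$ and put $\delta=z-1/2$. Positive constants $c,C$ depend only on $z$, and $K$ is large. For $0\ne D\in\mathcal M$ and a unit vector $b$, let
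$$s=\|D\|,\qquad p=\mathsf P\{\Psi(D/s,b)\le\nu+zK\}.$$
For each unordered pair $e=\{u,v\}$ put $w_e=2(D^2)_{uv}+D_{uv}^2$, and write $\xi(w)=\sum_ew_e\xi_e$. By Lemma B.1,
$$\Psi-\nu=\frac K{s^2}\{\xi(w)+\rho\},\qquad \mathsf E\rho=0,\qquad \mathsf E\rho^2\le\frac{8(K-1)+2(K^2-1)}{K^2}s^4\le4s^4 .\tag{9}$$
For a node set $I$ let $\kappa(I)=\|D1_I\|^2$. Then
$$\sum_{e\subset I}w_e=\kappa(I)-\frac12\sum_{u,v\in I}D_{uv}^2-\sum_{u\in I,\,v\notin I}D_{uv}^2\ \ge\ \kappa(I)-\frac{s^2}2 .\tag{10}$$

### D.1 Two probabilistic lemmas

For any array $w$ indexed by pairs, define
$$\|w\|_*=\min_{w=w'+w''}\big(\|w'\|_1+\sqrt K\|w''\|\big)=\max\{\langle w,t\rangle:\ \|t\|_\infty\le1,\ \|t\|^2\le K\}.$$
The equality is norm duality. We always take an optimal $w',w''$ with the same signs as $w$. The next lemma is a version, for collisions, of a known estimate for independent sums [10].

**Lemma D.1.** *For every array $w$, $\mathsf E|\xi(w)|\ge c\|w\|_*$.*

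*Proof.* Take a maximizing $t$ and put $\zeta=\xi(t)/K$. Then $\mathsf E\zeta^2\le1$ and $\mathsf E\,\xi(w)\zeta=(1-1/K)\|w\|_*$.

A product of $\xi$'s has mean zero if some node occurs only once. So $\mathsf E\zeta^4$ receives contributions only from a quadruple pair, two double pairs, a triangle with one side doubled, and a four-cycle. Their means are at most $K^3$, $K^2$, $K^2$ and $K$. The corresponding sums of absolute coefficients are $O(K)$, $O(K^2)$, $O(K^2)$ and $O(K^2)$, by Cauchy–Schwarz. Thus $\mathsf E\zeta^4\le C$.

Similarly, for $e=\{u,v\}$, the bound $|\xi_e|\le\xi_e+2$ gives
$$\mathsf E|\xi_e|\zeta^2\le2+t_e^2+\frac2K\sum_y|t_{uy}t_{vy}|\le4 .$$
Splitting $w=w'+w''$, we conclude that $\mathsf E|\xi(w)|\zeta^2\le C\|w\|_*$.

Clipping $\zeta$ to $[-\ell,\ell]$ changes it by at most $\zeta^2/\ell$. Hence
$$\ell\,\mathsf E|\xi(w)|\ge(1/2-C/\ell)\|w\|_*.$$
Take $\ell=4C$. ∎

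Return to the array $w$ defined by $D$. Let $w^I$ be $w$ with the pairs inside $I$ set to zero, and let $w^I_-$ be its negative part.

**Lemma D.2.** *There is $\eta\in(0,1)$, depending only on $z$, such that $p<\eta$ and $|I|\le\eta\sqrt K$ imply*
$$s^2+\kappa(I)+\|w^I\|_*\le C\sqrt{pK}\,\|w^I_-\| .$$

*Proof.* Put $Z=\xi(w^I)$ and $\Delta=\sqrt{pK}\|w_-^I\|$. Let $\mathcal A$ be the event defining $p$, and let $\mathcal E$ be the event of no collision inside $I$. Then $\mathsf P(\mathcal E^c)\le\eta^2$.

Each $\xi_e$ with $e\not\subset I$ is independent of $\mathcal E$. Using this for the $\ell_1$ part of $w^I$ and Cauchy–Schwarz for the other part, we get
$$\mathsf E(Z;\mathcal E)=0,\qquad \mathsf E(|Z|;\mathcal E^c)\le2\eta\|w^I\|_* .$$
Next split the positive part of $w^I$ in the same way. Use $\xi_e\ge-1$ for its $\ell_1$ part, and Cauchy–Schwarz for its other part and for $w_-^I$. This gives
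$$\mathsf E(Z_-;\mathcal A)\le\sqrt p\,\|w^I\|_*+\Delta .$$

On $\Omega=\mathcal E\setminus\mathcal A$, (9) and (10) give $Z+\rho>\kappa(I)+\delta s^2$. In particular, $Z_-\le|\rho|$ there. Since $\mathsf E|Z|=2\mathsf EZ_-$, Lemma D.1 yields
$$c\|w^I\|_*\le\mathsf EZ_-\le2s^2+(2\eta+\sqrt p)\|w^I\|_*+\Delta .$$
For small $\eta$ it follows that $\|w^I\|_*\le C(s^2+\Delta)$, with $C$ independent of $\eta$. Also,
$$\begin{aligned}\mathsf P(\Omega)\{\kappa(I)+\delta s^2\}&\le\mathsf E(Z+\rho;\Omega)=-\mathsf E(Z;\mathcal E\cap\mathcal A)-\mathsf E(\rho;\Omega^c)\\&\le\sqrt p\,\|w^I\|_*+\Delta+2s^2\sqrt{\eta^2+p}.\end{aligned}$$
Insert the preceding bound and take $\eta$ small enough to absorb the multiples of $s^2$ on the right. Then $\kappa(I)+s^2\le C\Delta$, which completes the proof. ∎

In the next two lemmas we may assume $p<\eta$. We write $g=s^2+\|w\|_*$. The symbol $M_{IJ}$ denotes a block of a matrix $M$, and $M_J$ denotes its columns in $J$.

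### D.2 Matrices with small entries

**Lemma D.3.** *If $s=1$ and $\max_{u,v}|D_{uv}|\le K^{-2}$, then $p\ge c$.*

*Proof.* Let $V=\{u:(D^2)_{uu}\le1/K\}$. Its complement $J$ has at most $K$ nodes. For $e\subset V$ we have $|w_e|\le3/K$, so
$$w_e^2\le6|w'_e|/K+4(w_e'')^2.$$
These squares sum to at most $10g^2/K$. Also $\sum_{u\in V}(D^2)_{uu}^2\le1/K$ and $\sum D_{uv}^4\le K^{-4}$. Hence $\|(D^2)_{VV}\|\le Cg/\sqrt K$.

Use the Schatten norm $\|M\|_{S_4}=\|M^TM\|^{1/2}$. The block $D_{VJ}$ is the transpose of a submatrix of $D_V$, so
$$\|D\|_{S_4}\le2\|D_V\|_{S_4}+\|D_{JJ}\|\le C(g/\sqrt K)^{1/2}.$$
It follows that $\|w\|\le Cg/\sqrt K$. Lemma D.2 with $I=\emptyset$ now gives $g\le C\sqrt p\,g$. ∎

### D.3 Integer matrices

**Lemma D.4.** *If $D\neq0$ has the form (7) for some graph and some set $H$, then $p\ge cK^{-1/6}$.*

*Proof.* Let $h=|H|$ and let $L$ be the complement of $H$. In this block order,
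$$D=\begin{pmatrix}-Q&-X\\-X^T&F\end{pmatrix},\qquad D^2=\begin{pmatrix}Q^2+XX^T&QX-XF\\(QX-XF)^T&M\end{pmatrix},\qquad M=X^TX+F^2 .$$
Here $X$ and $F$ are zero-one matrices, and the off-diagonal entries of $Q$ are $1$ or $2$. Therefore $w$ can be negative only between $H$ and $L$, where its negative part is at most $2XF$.

We have $\operatorname{tr}M\le s^2$, and $0\le2M_{uv}\le w_{uv}$ for $u\ne v$. So $M=M'+M''$, with both parts symmetric and entrywise nonnegative, $\sum_{u,v}M'_{uv}\le g$ and $\|M''\|\le g/\sqrt K$. In each entry, one of the two parts is at least half of $M_{uv}$. Hence
$$\sum_{u,v}\min(\tau,M_{uv})M_{uv}\le2\tau g+4g^2/K\qquad(\tau>0).\tag{11}$$

*Step 1: we may assume $g\ge cK$.* The array $w$ is integer-valued, so it has at most $2g+4g^2/K$ nonzero entries. If none of these pairs collides, then $\xi(w)=-\sum_ew_e\le s^2/2$ by (10). Cantelli's inequality for $\rho$ gives
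$$p\ge\frac{\delta^2}{4+\delta^2}-\frac{2g}K-\frac{4g^2}{K^2}.$$
This proves the lemma when $g/K$ is below a small constant.

Put $C_1=1+2/\eta$ and $\theta=1/(16C_1)$, so that $\theta\le\eta/2$.

*Step 2: we may assume $h<\theta\sqrt K$.* Otherwise $w_e\ge2h-3\ge h$ for $e\subset H$. Taking $t_e=\theta\sqrt K/h$ on these pairs in the dual formula gives $g\ge chK$. The entries of $X^TX$ are at most $h$, so (11) yields
$$\|XF\|^2=\langle X^TX,F^2\rangle\le2hg+4g^2/K\le Cg^2/K .$$
Lemma D.2 with $I=\emptyset$ then gives $p\ge c$.

*Step 3: choice of $I$.* Let $U$ consist of the nodes of $L$ whose row sum in $M'$ exceeds $2g/(\eta\sqrt K)$. Put $V=L\setminus U$ and $I=H\cup U$. Then $|I|\le\eta\sqrt K$.

Bound the operator norm of $M'_{VV}$ by its largest row sum, and that of $M''_{VV}$ by its Frobenius norm. Since $M_{VV}=X_V^TX_V+F_V^TF_V$, we obtain
$$\|X_V\|_{\rm op}^2,\ \|F_V\|_{\rm op}^2\le C_1g/\sqrt K .\tag{12}$$

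Write $\kappa=\kappa(I)$. There are at most $K$ pairs inside $I$, so (10) and duality give $\kappa\le g$. Let $r=X^T\mathbf 1$, and for $u\in H$ let $x_u=\sum_{v\in U}X_{uv}$. The rows of $D$ in $H$ have no positive entries, so
$$(D1_I)_u^2\ge(h-1+x_u)^2\ge hx_u .$$
Using $r_v\le h$ on $U$ and (12) on $V$, we get
$$h\sum_{v\in U}r_v\le\kappa,\qquad \|r\|^2\le\kappa+C_1\theta g=\kappa+g/16 .\tag{13}$$

Let $|D|$ be the entrywise absolute value of $D$. The vector $|D|1_I$ equals $-D1_I$ on $H$ and $D1_I+2r$ on $L$. Consequently,
$$\sum_{e\subset I}|w_e|\le\big\||D|1_I\big\|^2+s^2\le2\kappa+8\|r\|^2+s^2\le10\kappa+g/2+s^2 .$$
The triangle inequality for $\|\cdot\|_*$ now gives $g\le20(s^2+\kappa+\|w^I\|_*)$. The negative part of $w^I$ is supported between $H$ and $V$, so Lemma D.2 implies
$$g^2\le CpK\,\|XF_V\|^2 .\tag{14}$$

*Step 4: the case $h\le K^{1/3}$.* By Cauchy–Schwarz over the rows of $X$, then (11) with $\tau=1$, then Step 1,
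$$\|X\|^2=\mathbf 1^TX\mathbf 1\le\Big(h\sum_{u,v}M_{uv}\Big)^{1/2}\le Cg\sqrt{h/K}.$$
With (12), this gives $\|XF_V\|^2\le C\sqrt h\,g^2/K$. By (14), $1\le Cp\sqrt h\le CpK^{1/6}$.

*Step 5: the case $h>K^{1/3}$.* Put $\tau=g/(h\sqrt K)$. Write $X=X^{\rm lo}+X^{\rm hi}$, where $X^{\rm lo}$ keeps the columns with $r_v\le\tau$. By (11) and $h\le\sqrt K$,
$$\|X^{\rm lo}F\|^2\le2\tau g+4g^2/K\le\frac{6g^2}{h\sqrt K}.$$

We claim that $X^{\rm hi}$ has at most $Cg/h$ ones. By (13), at most $g/h$ of them lie in the columns $U$. For the others, let
$$V_1=\{v\in V:r_v>\tau\},\qquad y=h\sum_{v\in V_1}r_v .$$
Then $|V_1|\le y\sqrt K/g$. By (12) and (13),
$$\sum_{u\in H,\,v\in V_1}(D^2)_{uv}=\mathbf 1^TQX1_{V_1}-r^TF1_{V_1}\ge\frac y2-\sqrt{2C_1gy}.$$
On the other hand, $2(D^2)_{uv}\le w_{uv}$. Splitting $w=w'+w''$ shows that the same sum is at most
$$g+g\sqrt{h|V_1|/K}\le g+\sqrt{gy}.$$
Hence $y\le Cg$, which proves the claim.

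By (12), $\|X^{\rm hi}F_V\|^2\le Cg^2/(h\sqrt K)$. So (14) gives $p\ge ch/\sqrt K\ge cK^{-1/6}$. ∎

### D.4 Completion of the proof

Fix a large $K$ and any sequence of admissible graphs. Passing to a subsequence, we may assume that $\|\tilde A\|$ tends to infinity or stays bounded. In the first case $\max|B_{uv}|\to0$, because the entries of $\tilde A$ are bounded. Lemma D.3 then applies to $D=B$.

In the second case, let $J$ be the set of nodes incident to an entry with $|\tilde A_{uv}|\ge1/4$. Its size is bounded. For distinct $u,v,x,y$ with $x,y\notin J$, the integer
$$A_{ux}-A_{uy}-A_{vx}+A_{vy}$$
equals the same combination of entries of $\tilde A$, so it is zero. Thus $A_{ux}-A_{uy}$ does not depend on $u\notin\{x,y\}$, and it equals $(|G_x|-|G_y|)/(N-2)$.

It follows that the nodes outside $J$ have at most two distinct degrees. Suppose that $x,x'$ had the higher degree and $y,y'$ the lower. Comparing $x$ with $y$ would give $A_{xy'}=1$, while comparing $x'$ with $y'$ would give $A_{xy'}=0$. So one of the two classes has at most one node.

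After adding that node to $J$, we have $A_{ux}=A_{uy}$ for all $x,y\notin J$ and $u\notin\{x,y\}$. The nodes outside $J$ then induce an empty or a complete graph, and each node of $J$ is adjacent to all or none of them. Taking the complement of $G$ does not change $\Psi$, so assume that the induced graph is empty.

Let $H$ consist of the nodes of $J$ adjacent to all nodes outside $J$. The matrix (7) is then supported on $J\times J$. The second part of Lemma A.1 and Lemma D.4 both apply.

In both cases, Lemma A.1 gives, for every $z'>z$,
$$\liminf_{n\to\infty}\ \min_{G\text{ admissible}}\mathsf P(S^A\le\nu+z'K)\ge cK^{-1/6}.$$
Put $z_\alpha=\Phi^{-1}(1-\alpha)$. The chi-square cutoff for $S^A$ is $\nu+(z_\alpha+o(1))K$, so we may choose $1/2<z<z'<z_\alpha$. The cutoff for $S^B$ is $\nu+(z_\alpha-1+o(1))K$. Since $S^B\le S^A$, the same argument applies to $S^B$ when $z_\alpha>3/2$. ∎
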